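# Coverage of Cohort-Anchored Relative Magnitudes Bounds under Stationary Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative magnitudes restriction of Rambachan and Roth (2023) bounds post-treatment violations of parallel trends by $\bar M$ times the largest pre-treatment violation. Liu (2025) imposes it on each cohort's block bias. Both take the restriction as given. This paper determines how often the resulting bounds miss the treatment effect. Suppose that each cohort's block-bias changes are stationary, with log-concave finite-dimensional distributions. No mixing condition is imposed, and dependence across cohorts is arbitrary. With at least $d$ pre-treatment changes per cohort, a fixed horizon and a fixed $\bar M>1$, the worst-case probability that the plug-in identified set misses the realized effect has exact order $d^{-(\bar M+1)/2}$. The constants do not depend on the number or sizes of the cohorts. At $\bar M=1$ the worst-case probability is at least one half for every $d$. For linear processes whose independent innovations have unit variance and bounded densities, the exact order at $\bar M>1$ is $(\log d)/d$. In both classes, the worst-case probability vanishes if and only if $\bar M>1$ and the horizon is a vanishing fraction of $d$.

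## 1. Introduction

Difference-in-differences (DiD) designs rest on parallel trends, which cannot be checked once treatment begins. Following Manski and Pepper (2018), Rambachan and Roth (2023) replace this assumption with a bound. Their relative magnitudes (RM) restriction allows each post-treatment violation to be at most $\bar M$ times the largest earlier one. Liu (2025) shows that under staggered adoption the restriction is easier to interpret when placed on each cohort's *block bias*, which compares the cohort with a control group that stays fixed over time.

A fixed comparison makes pre-treatment and post-treatment violations comparable. It does not explain why the first should bound the second, or what a given $\bar M$ achieves. The coverage guarantees in both papers assume that the restriction holds. They also need a consistent covariance estimate, which is unavailable when a cohort is a single cluster.

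I treat the realized block biases as random and study the probability that the plug-in RM set misses the treatment effect. The set is used as it stands, with no covariance estimate and no added allowance for sampling error. I assume that each cohort's block-bias changes are stationary and log-concave. This class contains every stationary Gaussian process, with any mean and any spectrum. It also contains every stationary linear filter of independent logistic, Laplace, uniform or Gumbel shocks.

The main result gives the worst-case rate in this class. Let $d$ be the number of pre-treatment changes of the earliest cohort, and let $H$ be the horizon of the target. For every $\bar M>1$, the probability of a miss is at most a constant times
$$(H/d)^{(\bar M+1)/2}.$$
The constant depends only on $\bar M$, and for fixed $H$ the order is attained. At $\bar M=1$, the worst-case probability is at least one half however long the panel is. The common choice $\bar M=1$ is thus exactly the boundary beyond which a long history protects against every form of serial dependence in the class.

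Three further results describe the reach of the guarantee. It fails for aggregate event-study coefficients, even on a balanced window. It extends to heavy-tailed linear processes with finite variance and bounded innovation densities, at a slower rate that I determine for every horizon. It also extends, up to logarithms, to intervals that use a quantile of the placebo estimates in place of the largest pre-trend.

The closest earlier work compares a post-treatment estimate with its pre-treatment counterparts. The tests of Andrews (2003) and Chernozhukov, Wüthrich and Zhu (2021) rely on exchangeability or on laws of large numbers over time. De Chaisemartin (2026) gives an asymptotically exact rank test based on pre-trends, and Alvarez, Ferman and Wüthrich (2025) survey the area. Barber and Pananjady (2025) obtain sharp coverage bounds for conformal prediction under $\beta$-mixing. For Gaussian errors, Spruk (2026) gives a finite-sample calibration under dependence of bounded strength, and Pötscher and Preinerstorfer (2018) give conditions under which numerically computed critical values control size over all spectra. Kwon and Roth (2024) treat violations of parallel trends as random and place a prior on them.

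My contribution is a sharp rate for the RM set that needs neither weak dependence nor normality. The proof combines two classical ideas. One is the first-passage identity for stationary sequences that underlies Kac (1947). The other is the family of dilation inequalities for log-concave measures (Borell, 1974; Lovász and Simonovits, 1993; Guédon, 1999).

Section 2 presents two examples. Section 3 defines the plug-in set and the model. Section 4 gives the main result, Section 5 treats heavy tails and rank benchmarks, and Section 6 concludes. Appendix A contains the proofs.

## 2. The minimum-wage design and two ways a benchmark can fail

In the minimum-wage application of Liu (2025), the earliest cohort lies in one state. Shocks to that state move the cohort's whole block-bias path, and county-level variation says nothing about their size. The cohort's own history does. Two examples show why using that history takes care, even when the shocks have the same law in every period. Write $X_s$ for the change in the block bias in relative period $s$, where $s=1$ is the first treated period.

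First, the changes may drift slowly. Let
$$X_s=A\cos(\omega s)+A'\sin(\omega s), \tag{1}$$
with $A,A'$ independent standard normal. This sequence is stationary and Gaussian. If $AA'>0$ and $\omega>0$ is small enough, $|X_s|$ increases over the whole sample. As $\omega\to0$, the probability that $|X_1|$ exceeds all $d$ preceding values approaches one half. For independent draws it would be $1/(d+1)$.

Second, the changes may build up geometrically. For $\bar M\ge1$, let $X_s=(2\bar M)^{(s+U)\bmod k}$, with $U$ uniform on $\{0,\dots,k-1\}$. This sequence is stationary, yet RM fails at $s=1$ with probability at least $1-d/k$. Stationarity alone therefore supports no value of $\bar M$.

In the first example, new records are frequent but small. In the second they are frequent and large. Log-concavity allows the first behavior and rules out the second.

## 3. Realized block biases and the plug-in set

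### 3.1 Setup

The design is that of Liu (2025). A balanced panel has cohorts $g=1,\dots,G$ of sizes $N_g$, adopting at fixed dates $3\le t_1<\dots<t_G\le T$, and $N_\infty>0$ never-treated units. There are no spillovers and no anticipation. The initial control group $\mathcal C_g$ contains the later cohorts and the never-treated units. Let $w_g=N_g/(N_g+|\mathcal C_g|)$.

Let $B_{g,t}$ be the sample mean of the untreated outcome $Y_{it}(\infty)$ in cohort $g$, minus its sample mean in $\mathcal C_g$. The change in the realized block bias in relative period $s$ is
$$X_{g,s}=B_{g,t_g+s-1}-B_{g,t_g+s-2}.$$
It includes both aggregate shocks and sampling noise. Define $\hat B_{g,t}$ and $\hat X_{g,s}$ in the same way from observed outcomes. Cohort $g$ has $d_g=t_g-2$ pre-treatment changes, for which $\hat X_{g,s}=X_{g,s}$. Its benchmark is
$$S_g=\max_{1-d_g\le s\le0}|X_{g,s}|.$$

Let $\tau_{g,t}$ be the realized average treatment effect of cohort $g$ in period $t$. The effects are unrestricted and may be random. A *target of horizon $H$* is a fixed linear combination $\theta$ of the effects in relative periods $1,\dots,H$. Throughout, $d=d_1\ge H$ and
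$$n=\lfloor d/H\rfloor .$$

### 3.2 The plug-in identified set

The RM restriction requires $|X_{g,s}|\le\bar MS_g$ in each post-treatment cell. The plug-in identified set $\hat{\mathcal I}(\bar M)$ collects the values of $\theta$ compatible with this restriction and the observed cohort means. The next lemma restates the bias decomposition of Liu (2025), which builds on Arkhangelsky and Samkov (2024) and Aguilar-Loyo (2025).

**Lemma 1 (Plug-in set).** *For every target of horizon $H$ there are known weights $\xi_{g,s}$, $1\le s\le H$, such that $\hat\theta=\sum_{g,s}\xi_{g,s}\hat X_{g,s}$ satisfies*
$$\hat\theta-\theta=\sum_{g,s}\xi_{g,s}X_{g,s},\qquad \hat{\mathcal I}(\bar M)=\Big[\hat\theta\pm\bar M\sum_g\|\xi_g\|_1S_g\Big]. \tag{2}$$

Moving every date back by $iH$ periods gives the placebo estimates
$$\zeta_i=\sum_{g,s}\xi_{g,s}X_{g,s-iH}. \tag{3}$$
The values $\zeta_1,\dots,\zeta_n$ are observed, and each is at most $\sum_g\|\xi_g\|_1S_g$ in absolute value. The estimation error is $\zeta_0$.

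### 3.3 The model

A probability measure $P$ on a Euclidean space is *log-concave* if
$$P(C)\ge P(E)^\lambda P(A)^{1-\lambda} \tag{4}$$
whenever $0<\lambda<1$ and the Borel sets satisfy $C\supseteq\lambda E+(1-\lambda)A$. Equivalently, it has a log-concave density on some affine subspace, possibly a point (Borell, 1974).

**Assumption 1 (Log-concave changes).** For each cohort $g$, the changes extend to a strictly stationary sequence $(X_{g,s})_{s\in\mathbb Z}$ with log-concave finite-dimensional distributions.

The assumption says nothing about the joint law of different cohorts. It holds, for example, if
$$Y_{it}(\infty)=\alpha_i+\phi_t+\gamma_it+u_{it},$$
where $\alpha_i$ and $\phi_t$ are arbitrary, the slopes $\gamma_i$ are fixed, and the differences $u_{it}-u_{i,t-1}$ are jointly stationary and Gaussian. This allows unit roots, long memory, cycles and interactive fixed effects. Every upper bound below also holds for mixtures of the laws it covers.

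Let $\pi(d,H,\bar M)$ be the supremum of $\mathbb P(\theta\notin\hat{\mathcal I}(\bar M))$ over all designs with $d_1=d$, all targets of horizon $H$, and all laws satisfying Assumption 1.

## 4. Coverage under log-concave shocks

### 4.1 An inequality for stationary sequences

The central step shows that a stationary log-concave sequence rarely breaks its record by a fixed factor.

**Proposition 1 (Large records).** *Let $Z_1,Z_2,\dots$ be a strictly stationary sequence in $\mathbb R^p$ with log-concave finite-dimensional distributions, and let $\|\cdot\|$ be a seminorm. For $M>1$ and $n\ge1$,*
$$\mathbb P\Big(\|Z_{n+1}\|>M\max_{k\le n}\|Z_k\|\Big)\le C_M\,n^{-(M+1)/2},$$
*where $C_M$ depends only on $M$. For $M\ge2$, the same probability is at most $C'_n(\log M)^{n+1}M^{-n}$, where $C'_n$ depends only on $n$.*

To see where the exponent comes from, fix a level $r$. Under stationarity, crossing $r$ for the first time after $n$ periods has probability at most $1/(n+1)$. Staying below $r$ is a convex constraint, so the next observation remains log-concave given this constraint. A log-concave tail decays at least exponentially, and the distance from $-r$ to $Mr$ is $(M+1)/2$ times the distance from $-r$ to $r$. The remaining work is to allow for the fact that the past maximum is itself random.

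### 4.2 Worst-case coverage

**Theorem 1 (Coverage of the cohort RM set).** *Let $\nu=(\bar M+1)/2$.*

*(a) For $\bar M>1$ there is a constant $C$, depending only on $\bar M$, such that*
$$\tfrac12(2d)^{-\nu}\le\pi(d,H,\bar M)\le Cn^{-\nu}.$$
*For fixed $H$, the exact order is therefore $d^{-(\bar M+1)/2}$.*

*(b) For $\bar M\le1$, $\pi(d,H,\bar M)\ge1/2$. For $\bar M>1$, $\pi(d,H,\bar M)\ge(n+1)^{-C'}$, where $C'$ depends only on $\bar M$. Hence, for fixed $\bar M$ and any sequence $(d,H)$,*
$$\pi(d,H,\bar M)\to0\quad\Longleftrightarrow\quad\bar M>1\ \text{ and }\ H/d\to0 .$$

*(c) For fixed $d$, $\pi(d,1,\bar M)=\bar M^{-d+o(1)}$ as $\bar M\to\infty$.*

The upper bound does not involve the number of cohorts or their sizes. It applies when every cohort is a single state. It also gives the breakdown value of the plug-in set a frequentist meaning: if $\theta=0$, the probability that zero is still excluded at a given $\bar M>1$ is at most $Cn^{-\nu}$.

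The set can cover the effect even when some cohort violates the restriction. In the worst case, the two failure probabilities have different orders.

**Corollary 1 (The restriction itself).** *Under Assumption 1 and $\bar M>1$,*
$$\mathbb P\big(|X_{g,s}|>\bar MS_g\text{ for some }g\text{ and some }1\le s\le H\big)\le CHn^{-(\bar M-1)/2},$$
*where $C$ depends only on $\bar M$. For $H=1$, the supremum over designs and laws has exact order $d^{-(\bar M-1)/2}$.*

This bound is free of $G$ because adoption dates are distinct, so each additional cohort has a longer history than the last.

### 4.3 Aggregate inference

Liu (2025) observes that a changing comparison group distorts aggregate coefficients even on a balanced event-time window. The distortion is enough to rule out an analogue of Theorem 1.

**Proposition 2 (Balanced aggregation).** *For every $d\ge2$ there are a two-cohort design and a law satisfying Assumption 1 with the following property. If RM is applied to the not-yet-treated coefficients of Callaway and Sant'Anna (2021), aggregated on the balanced window, the plug-in set misses the effect in relative period 2 with probability one, for every $\bar M$.*

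## 5. Heavy tails and rank benchmarks

### 5.1 Linear processes

Log-concavity implies exponential tails. The next assumption requires only two moments and a bounded density. Write $X_s=(X_{1,s},\dots,X_{G,s})'$.

**Assumption 2 (Linear changes).** $X_s=m+\sum_{k\in\mathbb Z}\Psi_k\varepsilon_{s-k}$, with $m$ fixed and $\sum_k\|\Psi_k\|^2<\infty$. The vectors $\varepsilon_s$ are independent and identically distributed. Their coordinates are independent, with mean zero, variance one and densities bounded by $\kappa$.

Let $\pi_\kappa(d,H,\bar M)$ be the worst-case probability of a miss with Assumption 2 in place of Assumption 1.

**Theorem 2 (Linear processes).** *Fix $\kappa\ge1/2$. For $\bar M\le1$, $\pi_\kappa(d,H,\bar M)\ge1/2$. For $\bar M>1$ and all $d\ge H$,*
$$c\,\frac{\log(n+1)}{n}\le\pi_\kappa(d,H,\bar M)\le\frac{\frac12\log(n+1)+C_\kappa}{n\log\bar M},$$
*where $c>0$ depends only on $\bar M$ and $C_\kappa$ only on $\kappa$.*

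The conditions for a vanishing error are the same as in Theorem 1, but the value of raising $\bar M$ differs. Under log-concavity it improves the exponent. Under Assumption 2 it improves only the constant. The least favorable processes turn one rare shock into a long geometric build-up, as in the bubble models of Gouriéroux and Zakoïan (2017).

### 5.2 Rank benchmarks

The largest pre-trend can grow without bound as the panel lengthens. A researcher who wants a fixed confidence level may prefer a quantile. Let $\zeta_{(j)}$ be the $j$th largest of $|\zeta_1|,\dots,|\zeta_n|$. The interval $\hat\theta\pm\zeta_{(j)}$ is the usual conformal interval, with nominal error about $j/n$. Example (1) shows that its actual error can approach one half. Any fixed inflation restores a uniform guarantee.

**Theorem 3 (Inflated rank intervals).** *Suppose the vector sequence $(X_s)$ is strictly stationary with log-concave finite-dimensional distributions. Let $\bar M>1$, $\nu=(\bar M+1)/2$, $1\le j\le n$ and $\delta=j/n$. Then*
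$$\mathbb P\big(|\hat\theta-\theta|>\bar M\zeta_{(j)}\big)\le C\delta^{\nu}\log^3(e/\delta),$$
*where $C$ depends only on $\bar M$. For every $d$, $H$ and $j$, some design, target and law in this class give a probability of at least $\frac12(\delta/2)^\nu$.*

## 6. Conclusion

When block-bias changes are stationary, and either log-concave or linear as in Assumption 2, the cohort-anchored RM set carries its own coverage guarantee. The guarantee needs a multiplier strictly above one and a history that is long relative to the horizon. It needs no covariance estimate and no mixing condition.

The results have three limits. First, stationarity excludes concurrent policy changes and adoption dates that respond to recent shocks, so the results describe the allowance needed for recurring shocks only. Second, I have not optimized the constants, and the bounds are not numerically useful at conventional $\bar M$ in panels as short as the minimum-wage study. Third, the exponent in Theorem 1(a) is shown to be exact only for the whole log-concave class and for $H=d^{o(1)}$. Its value for Gaussian processes alone, and for longer horizons, remains open.

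## Appendix A. Proofs and derivations

I use four published facts.

**(F1)** Log-concavity is preserved by linear maps and by conditioning on a convex set of positive probability (Borell, 1974).

**(F2)** If $Z$ is log-concave, $\|\cdot\|$ is a seminorm, $r>0$ and $t\ge1$, then
$$\mathbb P(\|Z\|>tr)\le\mathbb P(\|Z\|>r)^{(t+1)/2}$$
(Lovász and Simonovits, 1993; Guédon, 1999). The law of $Z$ need not be symmetric. The statement for seminorms follows from that for norms by passing to the quotient space.

**(F3)** If independent variables $\varepsilon_k$ have densities bounded by $\kappa$ and $\sum a_k^2=1$, then $\sum a_k\varepsilon_k$ has a density bounded by $\sqrt2\kappa$ (Rudelson and Vershynin, 2015, Theorem 1.2, which combines results of Rogozin and Ball). For convergent infinite sums, condition on all but finitely many terms and pass to the limit.

**(F4)** Consider independent centered variables, each standard normal or bounded by one. The largest absolute partial sum of $m$ of them exceeds $x$ with probability at most $2e^{-x^2/(2m)}$, by the exponential maximal inequality. Hence, on a range covered by $k$ consecutive blocks of length $m$, every sum of at most $m$ consecutive terms is at most $3x$ in absolute value, except with probability $2ke^{-x^2/(2m)}$.

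### A.1 Proof of Lemma 1

Put $\tau_{g,t}=0$ for $t<t_g$, and let $\bar\tau_{g,t}$ be the mean effect in $\mathcal C_g$. Then $D_{g,t}=\hat B_{g,t}-B_{g,t}$ equals $\tau_{g,t}-\bar\tau_{g,t}$ and vanishes for $t<t_g$. Since $\mathcal C_g$ is the union of cohort $g+1$ and $\mathcal C_{g+1}$, we have $\bar\tau_{g,t}-\bar\tau_{g+1,t}=w_{g+1}D_{g+1,t}$. Also $\bar\tau_{G,t}=0$. Therefore
$$\tau_{g,t}=D_{g,t}+\sum_{k>g}w_kD_{k,t},\qquad D_{k,t}=\sum_{s=1}^{t-t_k+1}(\hat X_{k,s}-X_{k,s}).$$
If $t-t_g+1\le H$, only periods $s\le H$ appear. Thus $\theta=\sum\xi_{g,s}(\hat X_{g,s}-X_{g,s})$ for known weights.

Any paths $B_{1,\cdot},\dots,B_{G,\cdot}$ arise from some untreated cohort means: solve for the means from the last cohort backward. The post-treatment $X_{g,s}$ therefore range freely over $[-\bar MS_g,\bar MS_g]$, which gives (2). ∎

The same observation shows that every law for $X$ used below arises from a panel.

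### A.2 Proof of Proposition 1

Write $R_k=\|Z_k\|$, $V_k=\max_{i\le k}R_i$ with $V_0=0$, and $p_k(r)=\mathbb P(V_k\le r)$. Fix $1\le\mu<M$, put $b=(\mu+1)/2$, and define
$$q(r)=\mathbb P(V_n\le r,\ R_{n+1}>\mu r),\qquad r>0.$$
Dropping the first $n-k$ constraints and using stationarity gives
$$q(r)\le\mathbb P(V_k\le r,\ R_{k+1}>\mu r),\qquad 0\le k\le n. \tag{A.1}$$

*Step 1: one level.* I claim that for $0\le m\le n$,
$$q(r)\le p_m(r)\Big(1+\frac{n-m}{b}\Big)^{-b},\qquad q(r)\le\big(1-q(r)^{1/b}\big)^n. \tag{A.2}$$
Suppress $r$ and assume $q>0$, so that $p_k\ge q>0$ for $k\le n$. By (F1), the law of $Z_{k+1}$ given $V_k\le r$ is log-concave. By (A.1) and (F2), $q\le p_k(1-p_{k+1}/p_k)^b$. Rearranging,
$$p_{k+1}\le p_k\big(1-(q/p_k)^{1/b}\big).$$
Since $p_k\le1$ and $q\le p_n$, the second claim follows.

For the first, let $u_k=(p_k/q)^{1/b}\ge1$. For $k<n$, Bernoulli's inequality gives
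$$u_{k+1}\le u_k(1-1/u_k)^{1/b}\le u_k-1/b.$$
As $u_n\ge1$, we obtain $u_m\ge1+(n-m)/b$.

*Step 2: two levels.* Let $\mu>1$, $0<a\le r$, $1\le m\le n$ and $p_m(a)>0$. Put $\gamma=1+(b-1)r/a$. I claim that
$$q(r)\le m^{-\gamma}p_m(a)^{1-\gamma}. \tag{A.3}$$
Let $\lambda=1/\gamma$ and $v=\lambda r+(1-\lambda)a$. For $0\le k<m$, consider the following sets of values of $(Z_1,\dots,Z_{k+1})$:
$$E=\{V_k\le r,\ R_{k+1}>\mu r\},\qquad A=\{V_{k+1}\le a\}.$$
By the triangle inequality, every point of $\lambda E+(1-\lambda)A$ has $V_k\le v$ and
$$R_{k+1}>\lambda\mu r-(1-\lambda)a=v,$$
where the equality is the definition of $\gamma$. By (4) and (A.1),
$$p_k(v)-p_{k+1}(v)\ge q(r)^\lambda p_m(a)^{1-\lambda}.$$
Summing over $k$ gives $1\ge m\,q(r)^\lambda p_m(a)^{1-\lambda}$, which is (A.3).

*Step 3: integrating over levels.* If $R_{n+1}>MV_n$, the event defining $q(r)$ occurs for every $r\in[R_{n+1}/M,R_{n+1}/\mu)$. By Tonelli's theorem,
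$$\log(M/\mu)\,\mathbb P(R_{n+1}>MV_n)\le\int_0^\infty q(r)\frac{dr}{r}=\int_0^1\Lambda(y)\,dy, \tag{A.4}$$
where $\Lambda(y)$ is the $dr/r$ measure of $\{r:q(r)>y\}$.

If $a<r$ both belong to this set, then $\mathbb P(R_1\le a)>y$ and $\mathbb P(R_1>r)>y$. By (F2),
$$y<(1-y)^{r/(2a)}\le e^{-yr/(2a)}.$$
Thus $r/a\le2y^{-1}\log(1/y)\le y^{-2}$. It follows that
$$\Lambda(y)\le2\log(1/y),\qquad\int_0^{y_0}\Lambda(y)\,dy\le2y_0\log(e/y_0)\quad(0<y_0\le1). \tag{A.5}$$

*Step 4: the rate in $n$.* Let $\nu=(M+1)/2$. It suffices to treat $n$ above a threshold depending on $M$. Choose
$$\mu=M-\frac{2}{\log n},\qquad b=\nu-\frac1{\log n},\qquad m=\lfloor n/2\rfloor,$$
and put $Q=(3\nu)^\nu n^{-b}=e(3\nu)^\nu n^{-\nu}$. For large $n$ we have $b\ge(1+\nu)/2>1$, $Q<1$ and $m^{-b}\le Q$. By (A.2), $q(r)\le Qp_m(r)$ for all $r$. In particular, $\Lambda(y)=0$ for $y\ge Q$.

Take $x\in[n^{-1/2},1)$, and let $a<r$ both satisfy $q>xQ$. Then $p_m(a)>x$. For large $n$, $mx\ge n^{1/4}$, so (A.3) gives
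$$xQ<m^{-\gamma}x^{1-\gamma}=m^{-b}x^{1-b}(mx)^{-(\gamma-b)}\le Qx^{1-b}n^{-(\gamma-b)/4}.$$
Here $\gamma-b=(b-1)(r/a-1)\ge(b-1)\log(r/a)$. Hence
$$\Lambda(xQ)\le\frac{4b}{b-1}\cdot\frac{\log(1/x)}{\log n}.$$
Use this bound for $y\ge Qn^{-1/2}$ and (A.5) for smaller $y$:
$$\int_0^1\Lambda(y)\,dy\le\frac{4b}{b-1}\cdot\frac{Q}{\log n}+\frac{2Q}{\sqrt n}\log\frac{e\sqrt n}{Q}=O\Big(\frac{Q}{\log n}\Big).$$
The implied constant depends only on $M$. Since $\log(M/\mu)\ge2/(M\log n)$, (A.4) proves the first bound.

*Step 5: the rate in $M$.* Fix $n$. It suffices to treat large $M$. Take $\mu=M/2$. The second part of (A.2) gives $q\le(b^{-1}\log(1/q))^n$. Considering separately $q\le b^{-n}$ and $q>b^{-n}$, we get
$$\sup_rq(r)\le y_0:=(nb^{-1}\log b)^n<1.$$
By (A.4) and (A.5), the probability is at most $2y_0\log(e/y_0)/\log2$. This proves the second bound. ∎

### A.3 Combining cohorts

The next lemma avoids a union bound over cohorts. It rests on the subadditivity of expected shortfall and on the factor $e$ that relates expected shortfall to quantiles for light tails (see Li and Wang, 2023).

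**Lemma A.1.** *Let each $f_g$ be an integrable convex function of a log-concave random vector, with arbitrary dependence across $g$. If $\mathbb P(f_g<0)\le p$ for every $g$, then $\mathbb P(\sum_gf_g<0)\le ep$.*

*Proof.* By (4) and convexity, the distribution function of $f_g$ is log-concave. If $Q_g$ is its quantile function, $v\mapsto Q_g(e^v)$ is therefore convex on $(-\infty,0)$.

Suppose $A=\{\sum_gf_g<0\}$ has probability $x>ep$. Let $U$ be uniform on $(0,1)$, so that $\mathbb E\log U=-1$. Jensen's inequality gives
$$\mathbb E[f_g\mathbf 1_A]\ge\int_0^xQ_g(u)\,du=x\,\mathbb EQ_g(xU)\ge xQ_g(x/e)\ge0.$$
The last step uses $x/e>p$. Summing over $g$ contradicts $\mathbb E[\mathbf 1_A\sum_gf_g]<0$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

*Upper bounds.* Let $n_g=\lfloor d_g/H\rfloor\ge n$. Cut the changes $X_{g,1-n_gH},\dots,X_{g,H}$ into $n_g+1$ blocks of length $H$. Proposition 1, with the maximum norm on each block, gives
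$$\mathbb P\Big(\max_{1\le s\le H}|X_{g,s}|>\bar MS_g\Big)\le C_{\bar M}\,n_g^{-\nu}. \tag{A.6}$$
The function
$$f_g=\bar M\|\xi_g\|_1S_g-\sum_s\xi_{g,s}X_{g,s}$$
is convex and Lipschitz in cohort $g$'s changes, hence integrable. It is negative only on the event in (A.6). Apply Lemma A.1, and apply it again with $-\xi$ in place of $\xi$. By (2),
$$\mathbb P(\theta\notin\hat{\mathcal I}(\bar M))\le2eC_{\bar M}\,n^{-\nu}.$$
For the upper bound in (c), keep only the last $d$ pre-treatment changes of each cohort and repeat the argument with the second bound of Proposition 1.

The lower bounds in the theorem use one treated cohort, whose index I drop. If the target is the effect in relative period $h$, a miss means $|X_1+\dots+X_h|>\bar MhS$.

*Lower bound in (a).* Take $h=1$ and $X_s=E_s-r$, with independent standard exponential $E_s$ and $e^{-2r}=1/(2d)$. Then $\mathbb P(|X_s|>r)=1/(2d)$, so $\mathbb P(S\le r)\ge1/2$. Independently, $\mathbb P(X_1>\bar Mr)=e^{-(\bar M+1)r}=(2d)^{-\nu}$.

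*Lower bounds in (b).* For $\bar M\le1$, take $h=1$ and the process (1). On the event $AA'>0$, we have $|X_1|>S$ for all small $\omega>0$. Fatou's lemma gives $\pi\ge1/2$.

For $\bar M>1$, take $h=H$ and
$$X_s=H^{-1/2}\sum_{u=0}^{H-1}\varepsilon_{s-u}, \tag{A.7}$$
with independent standard normal $\varepsilon_s$. At most $n+2$ blocks of length $H$ cover the innovations that enter $S$. By (F4), $S\le3x$ with probability at least $1/2$, where $x^2=2\log(4(n+2))$. Given $(\varepsilon_s)_{s\le0}$, the average of $X_1,\dots,X_H$ is normal with variance $H^{-3}\sum_{i\le H}i^2\ge1/3$. The probability of a miss is therefore at least
$$1-\Phi(3\sqrt3\,\bar Mx)\ge(n+1)^{-C'}.$$
The equivalence in (b) follows from these bounds and (a).

*Lower bound in (c).* Take $h=1$ and independent $X_s$, uniform on $[-1,1]$. The event $\{S\le1/(2\bar M),\ |X_1|>1/2\}$ has probability $\frac12(2\bar M)^{-d}$.

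*Corollary 1.* The $d_g$ are distinct, so at most $H$ cohorts share a value of $n_g$. Summing (A.6) gives the bound $C_{\bar M}H\sum_{k\ge n}k^{-\nu}\le CHn^{1-\nu}$.

For sharpness, take $d$ cohorts with $d_g=d,\dots,2d-1$. Give them independent changes as in the lower bound of (a). Some cohort violates RM at $s=1$ with probability at least $1-(1-\frac12(4d)^{-\nu})^d\ge cd^{1-\nu}$. ∎

### A.5 Proof of Proposition 2

Take two cohorts of equal size with $t_2=t_1+1$ and $T=t_2+1$. Let the untreated means in period $t$ be $(1-w_2)t$ for cohort 1, $-t$ for cohort 2, and zero for the never-treated units. Then $X_{1,s}=1$ and $X_{2,s}=-1$ for all $s$, so Assumption 1 holds.

The pre-treatment coefficients of the two cohorts are $s$ and $-s$. Their average vanishes on the balanced window, so the aggregate plug-in set is the point estimate for every $\bar M$. At $s=2$, both cohorts are compared with the never-treated units. Their estimation errors are $2(1-w_2)$ and $-2$, whose average is $-w_2\ne0$. ∎

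### A.6 Proof of Theorem 2

*Upper bound.* Use the notation of Section A.2 with the stationary scalar sequence $Z_k=\zeta_{n+1-k}$. By (2) and (3), a miss implies $R_{n+1}>\bar MV_n$.

Inequalities (A.1) and (A.4) do not use log-concavity. With $\mu=1$, (A.1) reads $q\le p_k-p_{k+1}$. Summing over $1\le k\le n$ gives $nq\le p_1-p_{n+1}$. By (A.4),
$$n\log\bar M\cdot\mathbb P(R_{n+1}>\bar MV_n)\le\int_0^\infty\mathbb P(R_1\le r<V_{n+1})\frac{dr}{r}. \tag{A.8}$$

Let $\sigma^2=\operatorname{Var}Z_1$. If $\sigma=0$, the sequence is constant and there is no miss. Otherwise, rescale so that $\mathbb EZ_1^2=1$. The right side of (A.8) is $\mathbb E\log(V_{n+1}/R_1)$. Jensen's inequality gives $\mathbb E\log V_{n+1}\le\frac12\log(n+1)$.

For $u\le1/4$, (F3) gives $\mathbb P(R_1\le u)\le3\kappa u/\sigma$. Also $\mathbb P(R_1\le u)\le4\sigma^2$. This is trivial for $\sigma>1/2$, and for $\sigma\le1/2$ it follows from Chebyshev's inequality because $|\mathbb EZ_1|\ge\sqrt3/2$. Combining the two bounds,
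$$\mathbb P(R_1\le u)\le(3\kappa u/\sigma)^{2/3}(4\sigma^2)^{1/3}\le4(\kappa u)^{2/3}.$$
Hence $\mathbb E\log(1/R_1)\le\int_0^1\mathbb P(R_1\le u)\,du/u\le C_\kappa$, which proves the upper bound.

*The case $\bar M\le1$.* The process (1) is a limit, in finite-dimensional distributions, of stationary Gaussian sequences with spectral densities. These satisfy Assumption 2. The event $|X_1|>S$ is open, so the bound $1/2$ carries over.

*Lower bound for $\bar M>1$.* The process (A.7) satisfies Assumption 2 and handles bounded $n$. Let $n$ be large, take one cohort, and target the effect in relative period $H$. Put
$$\rho=4\bar M^2,\qquad L=\Big\lfloor\frac{\log n}{4\log\rho}\Big\rfloor,\qquad X_s=\sum_{u=0}^{LH}\rho^{u/H-L}\varepsilon_{s-u}.$$
Let $\varepsilon_s=U_s+\sqrt{2d/3}\,J_s$, with all variables independent. Here $U_s$ is uniform on $[-1,1]$, and $J_s$ equals $1$ or $-1$ with probability $1/(2d)$ each and is zero otherwise. The innovations have mean zero, variance one and density at most $1/2$. For large $n$, at most $2d$ of them enter $X_{1-d},\dots,X_H$.

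The filter weights increase to one. By summation by parts, the contribution of the $U$'s to each $X_s$ is a convex combination of sums of at most $LH+1$ consecutive terms. Apply (F4) with at most $2n+3$ blocks of that length. For large $n$, with probability at least $1/2$, all these contributions are bounded by $z=3\sqrt H\,n^{1/8}$.

Independently, consider the event that exactly one relevant $J$ is nonzero, at an index $-u$ with $0\le u\le(L-1)H$. Its probability is at least
$$\frac{(L-1)H}{d}\Big(1-\frac1d\Big)^{2d}\ge\frac{L-1}{16(n+1)}.$$
Let $v$ be the absolute contribution of this shock to $X_0$. Then
$$v\ge\sqrt{2d/3}\,\rho^{-L}\ge\sqrt{2H/3}\,n^{1/4}>2z$$
for large $n$. The shock contributes at most $v$ to each pre-treatment change. It contributes $v\rho^{s/H}$, with a common sign, to $X_s$ for $1\le s\le H$. The average of these terms is at least their geometric mean, which is at least $v\sqrt\rho=2\bar Mv$. On both events,
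$$\Big|\frac1H\sum_{s=1}^HX_s\Big|\ge2\bar Mv-z>\bar M(v+z)\ge\bar MS.$$
The probability of a miss is at least $(L-1)/(32(n+1))$. ∎

### A.7 Proof of Theorem 3

Let $Z_k=\zeta_{n+1-k}$, which is stationary and log-concave. Write $R_k=|Z_k|$ and $K_k(r)=\#\{i\le k:R_i>r\}$. It suffices to treat $\delta$ below a threshold depending on $\bar M$. Put
$$u=\log(1/\delta),\quad b=\nu-1/u,\quad\mu=2b-1,\quad\lambda=1/b,\quad I=\lceil\nu\log u\rceil.$$
For small $\delta$, $b>1$ and $4I^2\delta\le1$. Define
$$q(r)=\mathbb P(K_n(r)<j,\ R_{n+1}>\mu r).$$

*Step 1: one level.* Fix $r$ with $q=q(r)>0$ and suppress it. Let $h=\lfloor n/I\rfloor$. For $0\le i\le I$, put
$$m_i=n-ih,\qquad F_i=\{K_{m_i}<(i+1)j\},\qquad f_i=\mathbb P(F_i)\ge q.$$
Fix $i<I$. For each of the $h$ indices $m_{i+1}\le k<m_i$, define
$$\begin{aligned}E_k&=\{K_k<j,\ R_{k+1}>\mu r\},\\ A_k&=\{K_k<(i+1)j,\ R_{k+1}\le r\},\\ C_k&=\{K_k<(i+2)j,\ R_{k+1}>r\}.\end{aligned}$$
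A convex combination of two paths exceeds $r$ in absolute value only where one of them does. Also $\lambda\mu-(1-\lambda)=1$. Thus $\lambda E_k+(1-\lambda)A_k\subseteq C_k$. Stationarity gives $\mathbb P(E_k)\ge q$, so by (4),
$$\mathbb P(C_k)\ge q^\lambda\mathbb P(A_k)^{1-\lambda}\ge q^\lambda f_i^{-\lambda}\,\mathbb P(A_k\cap F_i).$$

At most $(i+2)j\le2Ij$ of the events $C_k$ occur, and none occurs outside $F_{i+1}$. On $F_i$, at least $h-(i+1)j\ge n/(2I)$ of the events $A_k$ occur. Summing over $k$ gives
$$\frac{f_{i+1}}{q}\ge\frac{1}{4I^2\delta}\Big(\frac{f_i}{q}\Big)^{1-\lambda}.$$
Iterate, using $f_0\ge q$, $f_I\le1$ and $(1-\lambda)^I\le1/u$:
$$\log\frac1q\ge b\Big(1-\frac1u\Big)\log\frac1{4I^2\delta}\ge b\log\frac{1}{4I^2\delta}-b.$$
Hence $\sup_rq(r)\le CI^{2\nu}\delta^\nu$.

*Step 2: integrating over levels.* The inequality $\zeta_{(j)}\le r$ is equivalent to $K_n(r)<j$. So (A.4) holds with $\zeta_{(j)}$ in place of $V_n$.

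If $q(a)>y$, the expected number of $k\le n$ with $R_k\le a$ exceeds $(n-j)y\ge ny/2$. Thus $\mathbb P(R_1\le a)>y/2$. If $q(r)>y$, then $\mathbb P(R_1>r)>y$. The argument for (A.5) now gives $\Lambda(y)\le2\log(2/y)$. Since $\log(\bar M/\mu)\ge2/(\bar Mu)$, the probability in the theorem is at most
$$Cu^2I^{2\nu}\delta^\nu\le C'u^3\delta^\nu.$$

*Lower bound.* Take one cohort, the first-period effect, and independent $X_s=E_s-r$ with standard exponential $E_s$ and $e^{-2r}=\delta/2$. The $\zeta_i$ are independent, and $\mathbb EK_n(r)=j/2$. By Markov's inequality, $\zeta_{(j)}\le r$ with probability at least $1/2$. Independently, $\zeta_0>\bar Mr$ with probability $(\delta/2)^\nu$. ∎
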